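# Transmit below the Square Root: Minimax Regret of Order $T^{2/5}$ in MIMO–OFDM Systems with Massive Transmitters and Fixed Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much rate a transmitter must lose to an unpredictable channel when its antenna array can be arbitrarily large. We study the online rate maximization problem of Mertikopoulos and Belmega with $K$ subcarriers, $m$ transmit and $n$ receive antennas, a total power constraint, peak signal-to-noise ratio $\rho$, and exact channel feedback after each slot. The best previous regret bounds that are uniform in $m$ grow as $\sqrt T$. We show that, for fixed $K,n,\rho$ and all sufficiently long horizons $T$, the largest minimax regret over all array sizes is within absolute constant factors of
$$K^{1/5}\,n^{3/5}\,\rho^{4/5}\,T^{2/5}.$$
The regret reaches this order when $m$ is of order $(\rho^2T/K^2n)^{1/5}$, and further antennas do not increase the order. The lower bound holds under i.i.d. fading with a known law. The upper bound holds for arbitrary channel sequences; it is information-theoretic and does not provide an efficient policy.

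## I. Introduction

In a massive multiple-input, multiple-output (MIMO) system, a large array serves terminals that have only a few antennas. Under orthogonal frequency division multiplexing (OFDM), the transmitter must then tune one large covariance matrix per subcarrier, while every slot reveals only a low-rank channel. If interference makes this channel unpredictable, a natural measure of performance is *regret*: the total rate lost relative to the best fixed transmit profile in hindsight.

Mertikopoulos and Belmega [1] formulated this problem for cognitive radio networks. For a matrix exponential learning policy, they reported regret $O\big(\rho\sqrt{T(\log K+K\log m)}\big)$ over $T$ slots. They described the dependence on $T$ as tight, and they conjectured that the logarithmic dependence on the number of transmit antennas is tight as well. Square-root guarantees were later obtained for energy efficiency [2] and for covariance design with delayed channel information [3].

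Two features of the rate function allow better bounds. The first is that its gradients have low rank, which is known to remove the ambient dimension from linear problems [4], [5]. In particular, the recent bound of Bansal and Liu [6, Cor. 2.6] gives regret $O\big(\rho\sqrt{T\log(1+Kn)}\big)$ for every $m$. They also show that this rate is optimal for general convex Lipschitz losses of the same rank.

The second feature is curvature. The rate is exp-concave, so continuous exponential weights [7] gives regret $O(K^2nm^2\log T)$. For the related problem of learning quantum states under logarithmic loss, a factor $m^2$ in front of $\log T$ is attainable [8] and necessary [9], [10]. For log-determinant losses on the simplex, Asadollahi and Ostrovskii [11] showed that an extra factor equal to the rank is also nearly necessary when the rank is at most half the dimension. These results leave open whether curvature helps at all when the array is large: for fixed $K,n,\rho$, the better of the two upper bounds is still of order $\sqrt T$ once $m\ge T^{1/4}$.

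We show that it does help, and we find by how much. With a fixed receiver, a total power constraint and exact feedback, the worst-case regret over all array sizes grows as $T^{2/5}$, with no logarithmic factor. For long horizons, we also obtain the exact order of its dependence on $K$, $n$ and $\rho$.

Our upper bound uses minimax duality [12], the rate–distortion view of Bayesian regret [13], and the idea of combining exp-concave aggregation at a coarse scale with linear bounds at finer scales [14]. The new ingredient is a dimension reduction. Under a least favorable channel process, the final benchmark must be nearly optimal at every earlier time, and this confines it to a small subspace that can be identified in advance. Our lower bound uses a fading ensemble that satisfies the Knill–Laflamme condition of quantum error correction [15] on a large space of matrices. This ensemble plays a role similar to that of the designs in [11].

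### Paper Outline and Summary of Results

Section II presents the model. In Section III, we construct the fading ensemble and derive the lower bound (Theorem 1). Section IV gives the upper bound (Theorem 2) and combines the two (Corollary 1). All proofs are in the appendix.

## II. System Model

### A. The Network Model

Consider a link with $K$ subcarriers, $n$ receive antennas, and $m$ transmit dimensions open on each subcarrier. As in the main theorem of [1], we impose only a total power constraint. After normalizing the power to $1$, the set of transmit profiles is
$$\mathcal X=\Big\{P=\operatorname{diag}(P_1,\dots,P_K):\ P_k\in\mathbb C^{m\times m},\ P_k\succeq0,\ \operatorname{tr}P=1\Big\}.$$
The effective channel in slot $t$ is $H(t)=\operatorname{diag}(H_1(t),\dots,H_K(t))$. It is *admissible* if $H_k(t)\in\mathbb C^{n\times m}$ and $\|H_k(t)\|^2\le\rho$ for all $k$. The parameter $\rho>0$ corresponds to the product of the power budget and the gradient bound in [1]. The rate and its gradient are
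$$\Phi_t(P)=\sum_k\log\det\big(I+H_k(t)P_kH_k(t)^\dagger\big),\qquad \nabla\Phi_t(P)=H(t)^\dagger\big(I+H(t)PH(t)^\dagger\big)^{-1}H(t).$$
We write $\Phi(P;H)$ when the channel needs to be explicit.

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_p$ is the Schatten $p$-norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$. Logarithms are natural. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants.

### B. Online Optimization and Minimax Regret

A *policy* selects $P(t)\in\mathcal X$ as a function of $H(1),\dots,H(t-1)$ and of the parameters $K,m,n,\rho,T$. The minimax regret is
$$\operatorname{Reg}^*_T=\inf_{\text{policies}}\ \sup_{H(1),\dots,H(T)}\ \max_{P\in\mathcal X}\ \sum_{t=1}^T\big[\Phi_t(P)-\Phi_t(P(t))\big],$$
where the supremum is over admissible sequences. Since $\Phi_t$ is concave, randomization does not help the transmitter.

Our results involve a critical array size $\mu$ and a regret scale $R$:
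$$\mu=\Big(\frac{\rho^2T}{K^2n}\Big)^{1/5},\qquad R=Kn\mu^2=K^{1/5}n^{3/5}\rho^{4/5}T^{2/5}.\tag{1}$$

## III. The Cost of Fading

### A. A Single Receive Antenna

The exponent $2/5$ can be guessed from the following heuristic, which the proofs do not use. Take $K=n=\rho=1$, and let the channels be independent isotropic unit vectors in a subspace of dimension $d$. Their cumulative Gram matrix has eigenvalues of about $T/d\pm\sqrt{T/d}$.

Tilting the uniform covariance toward the better eigenvectors thus gains about $\sqrt{T/d}$ to first order. The tilt changes the received power in a typical slot by about $d^{-3/2}$, so concavity takes back about $T/d^3$. The two terms balance at $d=T^{1/5}$, where both equal $T^{2/5}$.

### B. The General Case

With $n$ receive antennas, a small change $U$ in the received covariance gains about $\operatorname{tr}U$ and costs about $\frac12\operatorname{tr}U^2$. For a given gain, the cost is least when $U$ is a multiple of the identity. We therefore look for channels that map a large space of transmit perturbations to multiples of the identity.

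**Proposition 1.** *Let $q\ge2$, $s\ge0$ and $u\ge1$ be integers, and put $\nu=q^s$ and $d=u\,q^{sq^2}$. There are random matrices $A,B\in\mathbb C^{d\times\nu}$, each with orthonormal columns, and a fixed subspace $\mathcal E\subseteq\mathbb C^{d\times d}$ of dimension $D\ge d^2/\sqrt{8s+1}$, such that the following hold with $W=AB^\dagger$:*

1. *$\mathbb E[AA^\dagger]=\mathbb E[BB^\dagger]=(\nu/d)I$ and $\mathbb EW=0$.*
2. *$W\in\mathcal E$, and $\mathbb E|\langle W,X\rangle|^2\le(\nu/D)\|X\|_2^2$ for every $X\in\mathbb C^{d\times d}$.*
3. *$A^\dagger XB=\nu^{-1}\langle W,X\rangle\,I$ for every $X\in\mathcal E$ and every realization of $(A,B)$.*

*Proof:* See Appendix A. ∎

The channels $\sqrt{\rho/2}\,\big(A^\dagger\ \ B^\dagger\big)$ then give our lower bound.

**Theorem 1.** *Suppose that $m\ge2\mu$ and $\mu\ge\rho$.*

*(i) If $\mu\ge n^4$, then $\operatorname{Reg}^*_T\ge cR/\sqrt{\log(2n)}$.*

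*(ii) If $\mu\ge n^{n^2}$, then $\operatorname{Reg}^*_T\ge cR$.*

*Both bounds hold for the expected regret under a known channel law that is i.i.d. across slots and subcarriers.*

*Proof:* See Appendix B. ∎

*Remark 1.* Part (i) applies at horizons polynomial in $n$. The much longer horizon in part (ii) serves only to remove the factor $\sqrt{\log(2n)}$. For $n=1$ and $\rho\le1$, the conditions on the horizon reduce to $\rho^2T\ge K^2$.

## IV. Learning with Arbitrarily Many Antennas

An adversarial channel need not stay in one subspace: it can keep opening new directions and rotating the optimal beams. We now show that this freedom does not increase the order of the regret.

For a random channel sequence, let $\mathcal F_t$ be the history up to slot $t$ and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put
$$F_t=\sum_{i\le t}\Phi_i,\qquad F_t^*=\max_{\mathcal X}F_t,\qquad S(t)=\sum_{i\le t}H(i)^\dagger H(i),\qquad v_t=\max_{P\in\mathcal X}\mathbb E_{t-1}\Phi_t(P).$$
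Let $P^*$ be a maximizer of $F_T$, chosen as a function of the whole sequence.

### A. The Least Favorable Channel Process

**Proposition 2.** *Restrict the channels to a finite set of admissible values that contains $0$, and let $r$ be the minimax regret of the restricted game. There is a random channel sequence with values in this set such that*
$$r=\mathbb E\sum_{t=1}^T\big[\Phi_t(P^*)-v_t\big]\tag{2}$$
*and, for every stopping time $\tau\le T$,*
$$\mathbb E\big[F^*_\tau-F_\tau(P^*)\big]\le r.\tag{3}$$

*Proof:* See Appendix C. ∎

Identity (2) is the usual minimax duality [12]. Inequality (3) supplies the dimension reduction: it forces $P^*$ to put most of its power in the directions where the cumulative gradient is already large at time $\tau$. Each slot contributes a gradient of bounded trace, so there are few such directions.

### B. Learning with Side Information

Next, suppose that the transmitter is given a coarse description $Z$ of $P^*$. The advantage of knowing $Z$ is controlled by its entropy, and the remaining regret is controlled by its accuracy. We write $\operatorname{Ent}$ for Shannon entropy.

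**Proposition 3.** *Consider a random admissible channel sequence with finitely many values, and stopping times $\sigma\le\tau\le T$. Let $Z=\operatorname{diag}(Z_1,\dots,Z_K)$ be a Hermitian function of the whole sequence. Put $\Delta=\mathbf 1\{\sigma<T\}(P^*-Z)$, and suppose that $\|\Delta\|_1\le3$. Then, for $p\in\{1,3\}$,*
$$\mathbb E\sum_{\sigma<t\le\tau}\big[\Phi_t(P^*)-v_t\big]\le n\sum_k\operatorname{Ent}(Z_k\mid\mathcal F_\sigma)+C\Big(\rho^p\,\mathbb E\operatorname{tr}\big[S(\tau)^p\big]\cdot\mathbb E\|\Delta\|_2^2\Big)^{1/(2p)}.\tag{4}$$

*Proof:* See Appendix D. ∎

### C. The Minimax Regret

Applying (4) over a geometric sequence of phases, with a subspace supplied by (3) in each phase, gives the upper bound.

**Theorem 2.** *If $\mu\ge\max\{1,\rho^3\}$, then for every $m\ge1$,*
$$\operatorname{Reg}^*_T\le CR\,\min\big\{1,(m/\mu)^{1/3}\big\}.$$

*Proof:* See Appendices E and F. ∎

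Theorems 1(ii) and 2 immediately give our main result.

**Corollary 1.** *If $\mu\ge\max\{\rho^3,n^{n^2}\}$, then for every $m\ge2\mu$,*
$$c\,K^{1/5}n^{3/5}\rho^{4/5}T^{2/5}\ \le\ \operatorname{Reg}^*_T\ \le\ C\,K^{1/5}n^{3/5}\rho^{4/5}T^{2/5}.$$
*The same bounds hold for $\sup_m\operatorname{Reg}^*_T$. For fixed $K,n,\rho$, the condition on $\mu$ holds for all sufficiently large $T$.*

*Remark 2.* Since $R=\rho\sqrt T\cdot\sqrt{n/\mu}$, Theorem 2 improves on the square-root bounds whenever it applies and $\mu\gg n$. For fixed $K,n,\rho$, neither $\sqrt T$ nor the factors $\log m$ in [1] are tight, however fast $m$ grows with $T$. That the factors $\log m$ can be removed already follows from [6]; the new point is the exponent and its optimality. The bound in [1] is also uniform in $n$, and we claim no improvement when $n\ge\mu$.

*Remark 3.* Under the condition of Corollary 1, $\mu$ is the order of the array size at which the regret saturates. An array with $m\ge2\mu$ has regret of order $R$, whereas an array with $m=o(\mu)$ has regret $o(R)$.

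## V. Conclusions

For a fixed receiver, a total power constraint and exact channel feedback, we have shown that the minimax regret of online MIMO–OFDM rate maximization, in the worst case over transmit arrays, grows as $T^{2/5}$. For long horizons, our bounds match in every parameter up to absolute constants, and i.i.d. fading is as hard as an arbitrary channel sequence.

The policy behind the upper bound is defined by backward induction. We do not know whether a polynomial-time policy attains the same rate. The upper bound also does not cover the noisy gradient feedback studied in [1].

## Appendix: Technical Proofs

Besides the minimax theorem and elementary inequalities, we use the following results.

**(F1) Minkowski's inequality.** The function $\det^{1/n}$ is concave on the positive semidefinite $n\times n$ matrices.

**(F2) Matrix martingales.** Let $A_t$ be Hermitian matrices adapted to a filtration $(\mathcal G_t)$ on a finite probability space, and let $N=\sum_t\big(A_t-\mathbb E[A_t\mid\mathcal G_{t-1}]\big)$. For every integer $p\ge1$,
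$$\mathbb E\operatorname{tr}N^{2p}\le C_p\,\mathbb E\operatorname{tr}\Big[\Big(\sum_tA_t^2\Big)^p\Big],$$
where $C_p$ depends only on $p$. This is the noncommutative Burkholder–Gundy inequality followed by the noncommutative Stein inequality [16, Thms. 2.1 and 2.3].

**(F3) Coverings.** The trace-norm ball of radius $\beta$ in the Hermitian $d\times d$ matrices contains an $\varepsilon$-net for $\|\cdot\|_2$ with at most $\exp(Cd\beta^2/\varepsilon^2)$ points. This is Sudakov's inequality, since the ball has Gaussian width at most $C\beta\sqrt d$ [17, Secs. 4.4 and 7.4].

**(F4) Bernstein's inequality.** If $\xi_t$ are independent and centered, with $|\xi_t|\le1$ and total variance at most $V$, then $\mathbb P\big(\sum_t\xi_t>\sqrt{2Vy}+y\big)\le e^{-y}$ for all $y>0$ [18, Sec. 2.8].

### A. The Fading Ensemble

*Proof of Proposition 1:* Put $j=sq^2$ and write $\mathbb C^d=\mathbb C^u\otimes(\mathbb C^q)^{\otimes j}$. Draw the following independently:

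- a uniform subset $J\subseteq\{1,\dots,j\}$ of size $s$;
- two independent uniform unit vectors $x_0,y_0\in\mathbb C^u$;
- for each $1\le i\le j$, a uniform orthonormal pair $(x_i,y_i)$ in $\mathbb C^q$.

Set $A_i=B_i=I_q$ for $i\in J$, and $A_i=x_i$, $B_i=y_i$ for $i\notin J$. Define
$$A=x_0\otimes A_1\otimes\dots\otimes A_j,\qquad B=y_0\otimes B_1\otimes\dots\otimes B_j.$$
Both matrices have $\nu$ orthonormal columns. Property 1 follows by conditioning on $J$ and using the isotropy of each vector and the symmetry $x_0\mapsto-x_0$.

Let $\mathcal E_J$ be the span of the products $X_0\otimes\dots\otimes X_j$ in which $X_0$ is arbitrary, $X_i=I_q$ for $i\in J$, and $X_i$ is traceless for the other $i\ge1$. These spaces are mutually orthogonal, and each has dimension $u^2(q^2-1)^{j-s}$. Let $\mathcal E$ be their sum over all $J$ of size $s$. If $s=0$, then $D=d^2$. Otherwise, the standard binomial estimate [19, Lemma 17.5.1] gives
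$$\frac D{d^2}=\binom js\Big(\frac sj\Big)^s\Big(1-\frac sj\Big)^{j-s}\ge\frac1{\sqrt{8s}}.$$

For $i\ge1$, the matrix $x_iy_i^\dagger$ is traceless, so $W\in\mathcal E_J$. This matrix also has unit Frobenius norm, and its law is invariant under unitary conjugation. Conjugation acts irreducibly on the traceless matrices. By Schur's lemma, the second-moment operator of $x_iy_i^\dagger$ is therefore $(q^2-1)^{-1}$ times the projector onto them. The second-moment operator of $x_0y_0^\dagger$ is $u^{-2}$ times the identity.

It follows that, given $J$, the second-moment operator of $W$ is $\nu/\dim\mathcal E_J$ times the projector onto $\mathcal E_J$. Averaging over $J$ gives $\nu/D$ times the projector onto $\mathcal E$. This proves property 2.

For property 3, take one of the products $X$ that span $\mathcal E_{J'}$. If $J'\ne J$, there is an index $i\in J'\setminus J$, because the two sets have the same size. The $i$-th factor of $A^\dagger XB$ is then $x_i^\dagger y_i=0$. If $J'=J$, every factor is a scalar or $I_q$. By linearity, $A^\dagger XB$ is a multiple of the identity for all $X\in\mathcal E$. Its trace is $\langle W,X\rangle$, which determines the multiple. ∎

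### B. The Lower Bound

*Proof of Theorem 1:* For $n=1$, take $q=2$ and $s=0$. For $n\ge2$, take $(q,s)=(2,\lfloor\log_2n\rfloor)$ in part (i) and $(q,s)=(n,1)$ in part (ii). In all cases, $n/2\le\nu\le n$ and $q^{sq^2}\le\mu$. We can therefore choose $u$ so that $\mu/2\le d\le\mu$. By the bound on $D$ in Proposition 1, it suffices to show that every policy has expected regret at least $cK\nu D$.

Since $\mu\ge\max\{1,\rho\}$, we have
$$T=K^2n\mu^5/\rho^2\ge\mu^3\ge d^3\ge D.\tag{5}$$

*Step 1: the best causal profile.* Let the $H_k(t)$ be independent copies of $\sqrt{\rho/2}\,(A^\dagger\ \ B^\dagger)$, padded with zeros to size $n\times m$. We omit the padding from the notation, so $H_kH_k^\dagger=\rho I_\nu$.

Let $P^0$ have blocks $\theta I_{2d}$, where $\theta=1/(2Kd)$. Note that $\rho\theta\le\rho/\mu\le1$. The gradient at $P^0$ is $H^\dagger H/(1+\rho\theta)$. By property 1, its mean is a positive multiple of the projector onto the range of $P^0$. Hence $P^0$ maximizes the concave function $\mathbb E\Phi_t$ on $\mathcal X$.

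Since $P(t)$ is independent of $H(t)$, every policy has expected regret at least
$$\mathbb E\big[F_T^*-F_T(P^0)\big].\tag{6}$$

*Step 2: fluctuations on one subcarrier.* Fix $k$. Let $W_t$ be the copy of $W$ in slot $t$, and put $G=\sum_tW_t\in\mathcal E$ and $\Lambda=\sqrt{T\nu d/D}$. By (5) and $D\le d^2$, we have $\Lambda\ge d$. We claim that, with probability at least $1/24$,
$$\|G\|_2^2\ge\frac{T\nu}2,\qquad\sum_t|\langle W_t,G\rangle|^2\le\frac{96\,T^2\nu^2}D,\qquad\|G\|\le40\Lambda.\tag{7}$$

First, $\|G\|_2^2=T\nu+2\sum_{t<t'}\operatorname{Re}\langle W_t,W_{t'}\rangle$. The summands are centered and uncorrelated, and each has variance at most $\nu^2/D$. Thus $\mathbb E\|G\|_2^4\le3T^2\nu^2$. By the Paley–Zygmund inequality, the first condition holds with probability at least $1/12$.

Second, independence, property 2 and (5) give
$$\mathbb E\sum_t|\langle W_t,G\rangle|^2\le T\nu^2+T^2\nu^2/D\le2T^2\nu^2/D.$$
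By Markov's inequality, the second condition fails with probability at most $1/48$.

Third, take a $\frac14$-net of the unit sphere of $\mathbb C^d$ with at most $9^{2d}$ points. Then $\|G\|\le2\max\operatorname{Re}(x^\dagger Gy)$, where the maximum is over at most $e^{9d}$ pairs of net points. Each variable $\operatorname{Re}(x^\dagger W_ty)$ is centered, is bounded by $1$, and has variance at most $\nu/D$. Apply (F4) with exponent $13d$ and take a union bound. Outside an event of probability $e^{-4d}<1/48$, we get
$$\|G\|\le2\big(\sqrt{26}\,\Lambda+13d\big)\le40\Lambda.$$
This proves the claim.

*Step 3: the benchmark.* Put
$$\alpha=\frac{\rho}{1+\rho\theta}\ge\frac\rho2,\qquad\gamma=\frac{D}{400\,\alpha T}.$$
If (7) fails on subcarrier $k$, keep $P_k=P_k^0$. If it holds, take
$$P_k=\begin{pmatrix}\theta I&\gamma G\\ \gamma G^\dagger&\theta I\end{pmatrix}.$$
This matrix has trace $1/K$. It is positive semidefinite because
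$$\gamma\|G\|\le\frac15\sqrt{\frac{\nu dD}{\rho^2T}}\le\frac15\sqrt{\frac{n\mu^3}{K^2n\mu^5}}=\frac1{5K\mu}\le\theta.$$

By property 3,
$$I+H_k(t)P_kH_k(t)^\dagger=(1+\rho\theta)(1+\xi_t)I_\nu,\qquad \xi_t=\frac{\alpha\gamma}{\nu}\operatorname{Re}\langle W_t,G\rangle.$$
Since $\|W_t\|_1=\nu$, we have $|\xi_t|\le\alpha\gamma\|G\|\le\alpha\theta\le\frac12$. Using $\log(1+\xi)\ge\xi-\xi^2$ and (7), the gain over $P_k^0$ is
$$\nu\sum_t\log(1+\xi_t)\ge\alpha\gamma\|G\|_2^2-\frac{\alpha^2\gamma^2}\nu\sum_t|\langle W_t,G\rangle|^2\ge\nu D\Big(\frac1{800}-\frac{96}{400^2}\Big)\ge\frac{\nu D}{1600}.$$
Summing over the subcarriers shows that (6) is at least $K\nu D/38400$. ∎

### C. The Least Favorable Process

*Proof of Proposition 2:* For histories $h$ in the finite alphabet, define $V_T=F_T^*$ and
$$V_{t-1}(h)=\min_{P\in\mathcal X}\max_H\big[V_t(h,H)-\Phi(P;H)\big].$$
By backward induction, $V_0=r$, and the minimizers form a policy whose regret is at most $r$ on every sequence. Choosing $H=0$ in the recursion gives
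$$V_t\ge F_t^*\quad\text{for all }t.\tag{8}$$
In particular, $r\ge0$.

The bracket in the recursion is convex and continuous in $P$, so the minimax theorem gives
$$V_{t-1}(h)=\max_\pi\Big[\mathbb E_{H\sim\pi}V_t(h,H)-\max_P\mathbb E_{H\sim\pi}\Phi(P;H)\Big].$$
After each history, draw the next channel from a maximizing distribution $\pi$. Then $V_{t-1}=\mathbb E_{t-1}V_t-v_t$, and so
$$V_t=\mathbb E_tF_t(P^*)+\mathbb E_t\sum_{i>t}\big[\Phi_i(P^*)-v_i\big].\tag{9}$$
Taking $t=0$ proves (2).

For general $t$, run the optimal policy afresh on $H(t+1),\dots,H(T)$, followed by $t$ zero channels. Let $P(i)$ be the profile that it uses against $H(i)$. On every realization,
$$\sum_{i>t}\Phi_i(P^*)\le r+\sum_{i>t}\Phi_i(P(i)).$$
Also, $\mathbb E_{i-1}\Phi_i(P(i))\le v_i$. The last term in (9) is therefore at most $r$. With (8), this gives $F_t^*-\mathbb E_tF_t(P^*)\le r$. Multiplying by $\mathbf 1\{\tau=t\}$, summing over $t$ and taking expectations proves (3). ∎

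### D. Learning with Side Information

*Proof of Proposition 3:* The indicator $\chi_t=\mathbf 1\{\sigma<t\le\tau\}$ and the profile $\bar P(t)=\mathbb E_{t-1}P^*\in\mathcal X$ are $\mathcal F_{t-1}$-measurable. Hence $v_t\ge\mathbb E_{t-1}\Phi_t(\bar P(t))$, and it suffices to bound
$$\mathbb E\sum_t\chi_t\big[\Phi_t(P^*)-\Phi_t(\bar P(t))\big].$$

Fix a subcarrier $k$ and let $\phi_t$ be its rate function. Define
$$\mathcal G_t=\text{the $\sigma$-algebra generated by $\mathcal F_t$ and $Z_k$},\qquad Q_t=\mathbb E[P_k^*\mid\mathcal G_{t-1}].$$
We compare $\bar P_k(t)$ with $Q_t$, and then $Q_t$ with $P_k^*$.

*Step 1: the advantage of knowing $Z_k$.* Let $w_t(z)=\mathbb P(Z_k=z\mid\mathcal F_t)$. Write $Q_t=Q_t(Z_k)$, where each $Q_t(z)$ is $\mathcal F_{t-1}$-measurable. Then $\bar P_k(t)=\sum_zw_{t-1}(z)Q_t(z)$. The Gibbs variational inequality and (F1) give
$$\begin{aligned}\mathbb E_t\phi_t(Q_t)&=\sum_zw_t(z)\,\phi_t(Q_t(z))\\&\le n\log\sum_zw_{t-1}(z)\,e^{\phi_t(Q_t(z))/n}+n\operatorname{KL}(w_t\|w_{t-1})\\&\le\phi_t(\bar P_k(t))+n\operatorname{KL}(w_t\|w_{t-1}).\end{aligned}$$
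Since $w_t$ is a martingale, $\mathbb E_{t-1}\operatorname{KL}(w_t\|w_{t-1})=\operatorname{Ent}(w_{t-1})-\mathbb E_{t-1}\operatorname{Ent}(w_t)$. The sum telescopes, and we obtain
$$\mathbb E\sum_t\chi_t\big[\phi_t(Q_t)-\phi_t(\bar P_k(t))\big]\le n\operatorname{Ent}(Z_k\mid\mathcal F_\sigma).\tag{10}$$

*Step 2: the remaining regret.* The matrix $M_t=\chi_t\nabla\phi_t(Q_t)$ is $\mathcal G_t$-measurable and satisfies $0\preceq M_t\preceq\chi_tH_k(t)^\dagger H_k(t)\preceq\rho I$. Define
$$N_k=\sum_t\big(M_t-\mathbb E[M_t\mid\mathcal G_{t-1}]\big).$$
The definition of $Q_t$ gives $\mathbb E\langle M_t,Q_t\rangle=\mathbb E\langle\mathbb E[M_t\mid\mathcal G_{t-1}],P_k^*\rangle$. Also, $\mathbb E\langle N_k,Z_k\rangle=0$, because $Z_k$ is $\mathcal G_0$-measurable. By concavity,
$$\mathbb E\sum_t\chi_t\big[\phi_t(P_k^*)-\phi_t(Q_t)\big]\le\mathbb E\sum_t\langle M_t,P_k^*-Q_t\rangle=\mathbb E\langle N_k,P_k^*-Z_k\rangle.\tag{11}$$

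Let $N=\operatorname{diag}(N_1,\dots,N_K)$. It vanishes when $\sigma=T$, so the right-hand sides of (11) sum to $\mathbb E\langle N,\Delta\rangle$.

On each subcarrier, $\sum_tM_t^2\preceq\rho S_k(\tau)$. Applying (F2) to each block with its own filtration, and using the monotonicity of $X\mapsto\operatorname{tr}X^p$ on positive semidefinite matrices, we get
$$\mathbb E\|N\|_{2p}^{2p}\lesssim\rho^p\,\mathbb E\operatorname{tr}\big[S(\tau)^p\big].$$
Hölder's inequality and interpolation of Schatten norms give
$$\langle N,\Delta\rangle\le\|N\|_{2p}\,\|\Delta\|_1^{1-1/p}\,\|\Delta\|_2^{1/p}.$$
A second application of Hölder's inequality yields
$$\mathbb E\langle N,\Delta\rangle\le3\big(\mathbb E\|N\|_{2p}^{2p}\cdot\mathbb E\|\Delta\|_2^2\big)^{1/(2p)}.$$
Adding (10) over all subcarriers proves (4). ∎

### E. Quantization and Cumulative Gradients

The first lemma provides the side information.

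**Lemma 1.** *Let $\theta>0$. Let $X=\operatorname{diag}(X_1,\dots,X_K)\succeq0$ be a random matrix with finitely many values and $\operatorname{tr}X\le1$. Suppose that each $X_k$ is supported on a fixed subspace of dimension at most $d$. Then there is a block-diagonal Hermitian function $Z$ of $X$ with*
$$\|Z\|_1\le2,\qquad\|X-Z\|_2^2\le\theta,\qquad\sum_k\operatorname{Ent}(Z_k)\le Cd/\theta+2\sqrt{K/\theta}.$$

*Proof:* Let $j_k=\lfloor\operatorname{tr}X_k/\theta\rfloor$. If $j_k=0$, put $Z_k=0$. If $j_k=j\ge1$, then $X_k$ lies in the trace-norm ball of radius $2j\theta$. By (F3), this ball has a $\theta\sqrt j$-net with at most $e^{Cdj}$ points, and we let $Z_k$ be a nearest net point. In both cases,
$$\|Z_k\|_1\le2\operatorname{tr}X_k,\qquad\|X_k-Z_k\|_2^2\le\theta\operatorname{tr}X_k.$$
Summing over $k$ gives the first two claims.

Let $a_k=\mathbb Ej_k$, so that $\sum_ka_k\le1/\theta$. The geometric law maximizes entropy on the nonnegative integers for a given mean. Since $\log(1+x)\le\sqrt x$,
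$$\operatorname{Ent}(j_k)\le\log(1+a_k)+a_k\log(1+1/a_k)\le2\sqrt{a_k}.$$
Thus $\operatorname{Ent}(Z_k)\le Cda_k+2\sqrt{a_k}$, and the Cauchy–Schwarz inequality gives the last claim. ∎

For each history, choose a maximizer $\hat P(t)$ of $F_t$. Put
$$Y(t)=\nabla F_t(\hat P(t)),\qquad\lambda(t)=\|Y(t)\|,\qquad b=Tn\rho.$$
Every block of $Y(t)$ and of $S(t)$ is positive semidefinite and has trace at most $b$.

**Lemma 2.** *For every $t$ and every $P\in\mathcal X$,*
$$F_t^*-F_t(P)\ge\langle\lambda(t)I-Y(t),P\rangle.\tag{12}$$
*Moreover,*
$$\|S(t)-Y(t)\|_1\le\rho\lambda(t).\tag{13}$$

*Proof:* We omit the argument $t$. Optimality of $\hat P$ gives $\langle Y,\hat P\rangle=\max_{P\in\mathcal X}\langle Y,P\rangle=\lambda$, so (12) follows from concavity.

Put $U_i=I-(I+H(i)\hat PH(i)^\dagger)^{-1}\succeq0$. Then $S-Y=\sum_{i\le t}H(i)^\dagger U_iH(i)$ is positive semidefinite. Its trace is at most $\rho\sum_{i\le t}\operatorname{tr}U_i=\rho\langle Y,\hat P\rangle=\rho\lambda$. ∎

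### F. The Upper Bound

*Proof of Theorem 2:* Fix $\varepsilon>0$. By uniform continuity, there is a finite set of admissible channels, containing $0$, whose rate functions approximate every admissible rate function within $\varepsilon$ on $\mathcal X$. Let $r$ be the minimax regret for this set. Rounding the observed channels shows that $\operatorname{Reg}^*_T\le r+2T\varepsilon$, so it suffices to bound $r$ uniformly in $\varepsilon$.

We work with the process of Proposition 2. The hypothesis implies $\max\{1,\rho,\rho^2,\rho^3\}\le\mu\le R$.

*Step 1: phases.* For $\ell\ge0$, set
$$\lambda_\ell=4^{-\ell}\,\frac b\mu,\qquad\theta_\ell=\frac{8^\ell}{K\mu}.$$
By (1), $\rho\lambda_0=R^2$. Let $L$ be the least $\ell\ge0$ with $\lambda_\ell\le\rho$. Let $\tau_\ell$ be the first time at which $\lambda(t)\ge\lambda_\ell$, or $T$ if there is no such time. With $\tau_{-1}=T$, we have
$$1\le\tau_L\le\dots\le\tau_0\le\tau_{-1},\qquad\lambda(\tau_\ell-1)<\lambda_\ell\quad(0\le\ell\le L).$$
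We split the sum in (2) into the initial segment $(0,\tau_L]$ and the phases $(\tau_\ell,\tau_{\ell-1}]$ for $0\le\ell\le L$.

On the initial segment, use $v_t\ge0$ and $\log\det(I+X)\le\operatorname{tr}X$. By (13), its contribution is at most the expectation of
$$\|S(\tau_L)\|\le\|S(\tau_L-1)\|+\rho\le(1+\rho)\lambda_L+\rho\le3R.$$

*Step 2: a subspace for each phase.* Fix $\ell$, and let $\Pi$ be the spectral projector of $Y(\tau_\ell)$ for the eigenvalues that are at least $\lambda_\ell/2$. It is block-diagonal and $\mathcal F_{\tau_\ell}$-measurable. Each of its blocks has rank at most $2b/\lambda_\ell=2\cdot4^\ell\mu$.

On the event $\{\tau_\ell<T\}$, we have $\lambda(\tau_\ell)I-Y(\tau_\ell)\succeq\frac12\lambda_\ell(I-\Pi)$. Hence (3) and (12) give
$$\mathbb E\big[\mathbf 1\{\tau_\ell<T\}\,\langle I-\Pi,P^*\rangle\big]\le2r/\lambda_\ell.\tag{14}$$
Since $0\preceq P^*\preceq I$, we also have
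$$\|P^*-\Pi P^*\Pi\|_2^2\le2\|(I-\Pi)P^*\|_2^2\le2\langle I-\Pi,P^*\rangle.\tag{15}$$

*Step 3: side information.* Conditionally on $\mathcal F_{\tau_\ell}$, apply Lemma 1 to $\Pi P^*\Pi$ with $\theta=\theta_\ell$. The resulting $Z$ satisfies
$$n\sum_k\operatorname{Ent}(Z_k\mid\mathcal F_{\tau_\ell})\lesssim2^{-\ell}Kn\mu^2+8^{-\ell/2}Kn\sqrt\mu\lesssim2^{-\ell}R.\tag{16}$$
The error $\Delta=\mathbf 1\{\tau_\ell<T\}(P^*-Z)$ has $\|\Delta\|_1\le3$. Since $\rho\le\mu$,
$$\frac r{\lambda_\ell}=\frac rR\cdot\frac{4^\ell\rho}{Kn\mu^2}\le\frac rR\,\theta_\ell.$$
Combining this with (14) and (15) gives
$$\mathbb E\|\Delta\|_2^2\le2\theta_\ell+8r/\lambda_\ell\le8\theta_\ell(1+r/R).\tag{17}$$

*Step 4: the last phase.* For $\ell=0$, apply Proposition 3 with $p=1$. Since $\operatorname{tr}S(T)\le Kb$ and $\rho Kb\theta_0=\rho\lambda_0=R^2$, estimates (16) and (17) bound the contribution of this phase by
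$$CR\,(1+r/R)^{1/2}.$$

*Step 5: the earlier phases.* For $1\le\ell\le L$, apply (13) at time $\tau_{\ell-1}-1$ and then add the last slot. This gives
$$\|S(\tau_{\ell-1})\|_3\le\big(Kb\lambda_{\ell-1}^2\big)^{1/3}+\rho\lambda_{\ell-1}+(Kn)^{1/3}\rho.$$
The second term is at most the first, because $\rho^3\lambda_{\ell-1}\le\mu\lambda_0=b$. So is the third, because $\lambda_{\ell-1}>\rho$ and $b\ge n\rho$. Thus $\operatorname{tr}[S(\tau_{\ell-1})^3]\lesssim Kb\lambda_\ell^2$. Moreover,
$$\rho^3Kb\lambda_\ell^2\,\theta_\ell=2^{-\ell}(\rho\lambda_0)^3=2^{-\ell}R^6.$$
Proposition 3 with $p=3$, together with (16) and (17), bounds the contribution of phase $\ell$ by
$$C\,2^{-\ell/6}R\,(1+r/R)^{1/6}.$$

*Step 6: conclusion.* Summing all contributions in (2), we get $r/R\le C(1+r/R)^{1/2}$. Since $r$ is finite, it follows that $r\lesssim R$ for every $m$.

Finally, suppose that $x=m/\mu\le1$. Apply Lemma 1 directly to $P^*$, with $d=m$ and $\theta=x^{2/3}/(K\mu)$. Proposition 3 with $\sigma=0$, $\tau=T$ and $p=1$ gives
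$$r\lesssim\frac{nm}\theta+n\sqrt{\frac K\theta}+\sqrt{\rho Kb\theta}.$$
The first and third terms equal $Rx^{1/3}$. The second equals $R\mu^{-3/2}x^{-1/3}$, which is at most $Rx^{1/3}$ because $x\ge1/\mu$ and $\mu\ge1$. Letting $\varepsilon\to0$ completes the proof. ∎
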